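\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\step}[2]{\medskip\textbf{Step #1.} \textit{#2}\par\nopagebreak}

\title[Interpolation by one hidden neuron]{One hidden neuron with a fixed activation function can interpolate any H\"older function on any sufficiently thin compact set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guliyev and Ismailov constructed a sigmoidal activation function with which one hidden neuron approximates every continuous function on an interval. We ask on how large a set the error can be made zero. Call a compact set $K \subset \R$ $\beta$-thin if it can be covered by $O(\log\frac1\delta\,(\log\log\frac1\delta)^\beta)$ intervals of length $\delta$. We construct a continuous, sigmoidal, almost monotone activation function with which one neuron approximates any H\"older function on an interval and coincides with it on any prescribed $1$-thin subset. Any fixed modulus of continuity may replace the H\"older condition. The exponent $1$ is sharp. For $\beta>1$ and any continuous activation function, there is a $\beta$-thin set on which one neuron fails for a quartic polynomial, and on which no finite number of neurons suffices for some function with a triply logarithmic modulus of continuity. We also find the cost of regularity. With the best $\alpha$-H\"older activation function, $0<\alpha<1$, a layer of $r$ neurons interpolates all data at $n$ points in general position in $\R^d$ if $n<r+1+r(d+1)/\alpha$, and does not if $n>r+1+r(d+1)/\alpha$.
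\end{abstract}

\maketitle

\section{Introduction}

A neural network may be asked to stay close to a given function, or to take exactly its values on a given set. For the first task one hidden neuron is enough in the univariate case, if the activation function is chosen well. The aim of this paper is to find how much of the second task such a neuron can perform as well.

A feedforward network with $d$ inputs and a single hidden layer of $r$ neurons is a function
\begin{equation} \label{eq:net}
\Phi(x) = c_0 + \sum_{i=1}^r c_i \sigma(w_i \cdot x - \theta_i), \qquad x \in \R^d,
\end{equation}
with \emph{weights} $w_i \in \R^d$, \emph{thresholds} $\theta_i \in \R$ and coefficients $c_i \in \R$. The \emph{activation function} $\sigma$ is called \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The standard example is the logistic function $L(t) = 1/(1+e^{-t})$.

Approximation with a fixed number of neurons goes back to Maiorov and Pinkus \cite{MP}, who used two hidden layers and a specially built analytic sigmoidal function. Guliyev and Ismailov \cite{GI} constructed a smooth, sigmoidal, almost monotone $\sigma$ for which the networks (\ref{eq:net}) with $r=d=1$ are dense in every space $C[a,b]$. Yarotsky \cite{Yarotsky} and Zhang, Shen and Yang \cite{ZSY} obtained deeper networks of fixed size with elementary activation functions. Cheng, Wang and Wang \cite{CWW} showed that $d+1$ hidden neurons are necessary and sufficient in dimension $d \ge 2$ when locally integrable, possibly discontinuous, activation functions are admitted. These theorems make the error arbitrarily small, but do not make it vanish at prescribed points.

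For exact interpolation the usual bounds grow with the number $n$ of nodes. With any continuous nonpolynomial $\sigma$, $n$ neurons suffice (see Pinkus \cite[Section 5]{Pinkus}). Madden and Thrampoulidis \cite{MT} reduced this to about $2n/d$ for generic nodes, when $\sigma$ is analytic and nonpolynomial near some point. They also showed that for $\sigma \in C^1$ the number of nodes cannot exceed the number of parameters, and noted that smoothness is assumed there to exclude space-filling maps. Such maps do yield interpolation theorems. Benyamini \cite{Benyamini} found a continuous function $F$ such that every sequence in $[0,1]^{\Z}$ has the form $(F(t+k))_{k\in\Z}$ for some $t$; a generalization is given in \cite{NU}. In Benyamini's theorem the nodes are fixed before the function is built.

Here the activation function is fixed first, and the set of nodes, which may be uncountable, is given afterwards. We call a compact set $K \subset \R$ \emph{$\beta$-thin} if it can be covered by
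$$O\left( \log\frac1\delta \, \Big(\log\log\frac1\delta\Big)^{\beta} \right)$$
intervals of length $\delta$ as $\delta \to 0$. Finite sets, geometric sequences together with their limits, and the Cantor set $\{\sum_k e_k 2^{-2^k} : e_k \in \{0,1\}\}$ are all $0$-thin.

In Sections 2 and 3 we construct a continuous $\sigma$ with which one neuron approximates a continuous function on an interval and equals it on any given $1$-thin subset, provided that on this subset the function obeys a modulus of continuity fixed in advance. In Section 4 we prove that this statement fails for $\beta$-thin sets with any $\beta>1$, even if arbitrary weights and any finite number of neurons are permitted. Unlike the function in \cite{GI}, our $\sigma$ is not smooth. Section 5 shows that it cannot be, and that for $\alpha$-H\"older activation functions the critical number of nodes in general position is $r+1+r(d+1)/\alpha$.

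\section{The theoretical result}

Following \cite{GI}, a function is called \emph{$\lambda$-strictly increasing} if it differs by at most $\lambda$ from a strictly increasing function. A \emph{modulus} is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ which vanishes at $0$ and nowhere else. We write $C^\omega(K)$ for the Banach space of functions on $K$ with finite norm
$$\sup_{t \in K} |f(t)| + \sup_{s \ne t} \frac{|f(s)-f(t)|}{\omega(|s-t|)}.$$
If $\omega(\delta) = 1/\log(1/\delta)$ near $0$, this space contains the H\"older functions of all exponents. If $K$ is finite, it contains all functions on $K$.

\begin{theorem} \label{thm:main}
For any $\lambda>0$ and any modulus $\omega$ there is a continuous, sigmoidal, $\lambda$-strictly increasing function $\sigma \colon \R \to \R$ with the following property. Let $[a,b]$ be any interval, $K \subset [a,b]$ any $1$-thin compact set, $f \in C[a,b]$ any function with $f|_K \in C^\omega(K)$, and $\varepsilon>0$. Then there are numbers $c_0$, $c_1$, $\theta$ such that
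\begin{align*}
|f(t) - c_0 - c_1\sigma(t-\theta)| &< \varepsilon \quad \text{for all } t \in [a,b],\\
f(t) - c_0 - c_1\sigma(t-\theta) &= 0 \quad \text{for all } t \in K.
\end{align*}
\end{theorem}

The proof uses two lemmas. The first is the device of \cite{MP, GI} for storing countably many functions in the tail of a sigmoidal function.

\begin{lemma} \label{lem:glue}
Let $G_1, G_2, \ldots$ be continuous functions on compact intervals, and let $\lambda>0$. There is a continuous, sigmoidal, $\lambda$-strictly increasing $\sigma$ such that each $G_\nu$ has the form $a_\nu + b_\nu \sigma(t+s_\nu)$ on its interval. If $0<\alpha<1$ and each $G_\nu$ is $\alpha$-H\"older, then $\sigma$ can be taken $\alpha$-H\"older on $\R$.
\end{lemma}

\begin{proof}
Extend $G_\nu$ continuously by constants, and let $\chi_\nu$ be a compactly supported Lipschitz function equal to $1$ on the original interval. The function
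$$h_\nu(t) = \chi_\nu(t)\big(1 - L(t+s_\nu) + G_\nu(t)/b_\nu\big)$$
tends to zero in the uniform norm (in the H\"older case, in the H\"older norm) as $s_\nu, b_\nu \to +\infty$. Choose these numbers successively so that this norm is less than $\lambda 2^{-\nu}$ and the functions $h_\nu(t-s_\nu)$ have disjoint supports. Then $\sigma(t) = L(t) + \sum_\nu h_\nu(t-s_\nu)$ is sigmoidal, $|\sigma - L| \le \lambda$, and $\sigma(t+s_\nu) = 1 + G_\nu(t)/b_\nu$ on the interval of $G_\nu$.
\end{proof}

Throughout the paper we put
$$\rho_j = 2^{-2^j}, \qquad B_j = \rho_{j-1}/\rho_j = 2^{2^{j-1}}.$$
The interval $[k\rho_j, (k+1)\rho_j)$, $k \in \Z$, is the \emph{$j$-cell with index $k$}. For $M \in \N$, let $\mathcal{K}_M$ be the class of compact sets which meet at most $N_j = Mj2^j$ of the $j$-cells for every $j \ge 1$. Each $1$-thin set belongs to $\mathcal{K}_M$ for all large $M$. A \emph{dyadic interval} is an interval $[k2^{-q}, (k+1)2^{-q}]$.

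The second lemma provides a function which can be switched on or off on the whole of $K$ by a small shift.

\begin{lemma} \label{lem:switch}
Let $M \in \N$, and let $\tau \le 1$ be a power of $2$. There are a power of two $\tau' \le \tau/2$ and a continuous function $\varphi \colon \R \to [0,1]$ with the following property. For every $K \in \mathcal{K}_M$, every dyadic interval $I$ of length $\tau$ and every $e \in \{0,1\}$, there is a dyadic interval $I' \subset I$ of length $\tau'$ such that
$$\varphi(t+\theta) = e \quad \text{for all } t \in K,\ \theta \in I'.$$
\end{lemma}

We construct $\varphi$ in the next section.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $M \in \N$, let $\mathcal{F}_M$ be the set of functions $g \colon \R \to \R$ which vanish outside $[-M,M]$ and satisfy $|g(s)-g(t)| \le M\omega(|s-t|)$. It is compact in the uniform norm, so it is a finite union of nonempty compact sets of diameter at most $1/M$. Let $\mathcal{F}$ be one of them. We first construct a continuous function $G$ such that for all $g \in \mathcal{F}$ and $K \in \mathcal{K}_M$ there is $\theta \in [0,1]$ with
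\begin{equation} \label{eq:G}
G(t+\theta) = g(t) \ \text{ on } K, \qquad |G(t+\theta) - g(t)| \le 2/M \ \text{ on } \R.
\end{equation}

Choose a power of two $\tau_0 \le 1$ with $M\omega(\tau_0) \le 1/M$. For $k = 1, 2, \ldots$ apply Lemma \ref{lem:switch} with $\tau = \tau_{k-1}$, and denote the resulting $\tau'$ and $\varphi$ by $\tau_k$ and $\varphi_k$. By the Alexandroff--Hausdorff theorem, every nonempty compact metric space is a continuous image of $\{0,1\}^{\N}$. Let $\pi$ be such a map onto $\mathcal{F}$. For $z \in \{0,1\}^{\N}$ put
$$g_z = \pi(z_1, z_3, z_5, \ldots), \qquad \theta_z = \tau_0 \sum_{k \ge 1} z_{2k} 2^{-k}.$$
Let $P_t$ be the product measure on $\{0,1\}^{\N}$ under which $z_k = 1$ with probability $\varphi_k(t)$, and define
$$G(t) = \int g_z(t - \theta_z) \, dP_t(z).$$
Replacing $z_k$ by $0$ for $k>n$ changes the integrand by an amount which tends to zero uniformly as $n \to \infty$. After this replacement the integral is a polynomial in $\varphi_1(t), \ldots, \varphi_n(t)$ with continuous coefficients. Hence $G$ is continuous.

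Now let $g \in \mathcal{F}$ and $K \in \mathcal{K}_M$. Choose the odd digits of $z$ so that $g_z = g$. We choose the even digits together with dyadic intervals $I_0 = [0,\tau_0] \supset I_1 \supset \cdots$ of lengths $\tau_0, \tau_1, \ldots$. When $z_k$ and $I_{k-1}$ are known, Lemma \ref{lem:switch} gives $I_k$ such that $\varphi_k(t+\theta) = z_k$ for $t \in K$, $\theta \in I_k$. When $I_{2k-1}$ is known, we choose $z_{2k}$ so that
$$I_{2k-1} \subset \tau_0 \sum_{i \le k} z_{2i} 2^{-i} + [0, \tau_0 2^{-k}].$$
This is possible by induction, because $I_{2k-1}$ is dyadic and has length at most $\tau_0 2^{-k}$.

The common point of the intervals $I_k$ is then $\theta = \theta_z$. For $t \in K$ the measure $P_{t+\theta}$ is the unit mass at $z$, and so $G(t+\theta) = g(t)$. For any $t \in \R$ the number $G(t+\theta)$ is an average of numbers $g'(t')$ with $g' \in \mathcal{F}$ and $|t'-t| \le \tau_0$. This proves (\ref{eq:G}).

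Restrict $G$ to $[-M-1, M+1]$. As $M$ and $\mathcal{F}$ vary we obtain countably many functions, and we let $\sigma$ be given by Lemma \ref{lem:glue}.

Finally, let $f$, $K$, $\varepsilon$ be as in the theorem. Take a polynomial $g_1$ with $|f-g_1| < \varepsilon/4$ on $[a,b]$. Since $\omega$ is concave, $(f-g_1)|_K \in C^\omega(K)$. Extend this restriction to $\R$ by McShane's formula $\inf_{s \in K} \{(f-g_1)(s) + C\omega(|t-s|)\}$, with $C$ large, and truncate the extension at $\pm\varepsilon/4$. Call the result $g_2$. Multiply $g_1+g_2$ by a compactly supported Lipschitz function equal to $1$ on $[a,b]$. The product $g$ equals $f$ on $K$ and satisfies $|f-g| < \varepsilon/2$ on $[a,b]$. For large $M$ we have $g \in \mathcal{F}_M$, $K \in \mathcal{K}_M$, $[a,b] \subset [-M,M]$ and $2/M < \varepsilon/2$. The theorem now follows from (\ref{eq:G}) and Lemma \ref{lem:glue}.
\end{proof}

\begin{remark}
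The use of the Alexandroff--Hausdorff theorem to encode a compact family of data in a shift is taken from Benyamini \cite{Benyamini}. Lemma \ref{lem:switch} is what lets one function serve all sets $K$. Some restriction on $f|_K$ is necessary. Indeed, for continuous $\sigma$ the networks (\ref{eq:net}) form a countable union of compact subsets of $C(K)$, and by Baire's theorem this union is not all of $C(K)$ when $K$ is infinite.
\end{remark}

\section{Construction of the switching function}

In this section we prove Lemma \ref{lem:switch}. We need two disjoint periodic sets, each containing a translate of every $K \in \mathcal{K}_M$. Small sets containing copies of finite sets were constructed by Erd\H{o}s and Kakutani \cite{EK} and, in finite groups, by Alon, Bukh and Sudakov \cite{ABS}. Our sets $K$ meet too many cells to be placed by one random choice at a single scale. We therefore capture a small share of $K$ at each of many scales, and raise this share as the remainder shrinks.

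\step{1}{Choosing the rates.}

Let $j_0$ be large in terms of $M$, and so large that $\rho_{j_0-1} \le \tau$. Start with $p_{j_0} = 1$. As long as $1/(32Mjp_j) < 1/2$, put
$$\gamma_j = \frac{1}{32Mjp_j}, \qquad p_{j+1} = \Big(1 - \frac{\gamma_j}{2}\Big)p_j = p_j - \frac{1}{64Mj}.$$
The numbers $p_j$ stay positive and the harmonic series diverges. Hence there is a first index $J$ at which the condition fails, and $J \le j_0\exp(64M)$. Put $\gamma_J = 1/2$. Then
\begin{equation} \label{eq:rates}
\frac{1}{32Mj} \le \gamma_j \le \frac12, \qquad \gamma_j p_j N_j \le \frac{2^j}{32}, \qquad j_0 \le j \le J.
\end{equation}

\step{2}{Choosing two sets of residues at each level.}

Fix $j$ with $j_0 \le j \le J$. We claim that there are sets $S_j^0, S_j^1 \subset \Z/B_j\Z$ with the following property. For any $e \in \{0,1\}$, any $V \subset \Z/B_j\Z$ with $|V| \le p_jN_j$, and any functions $m_l \colon V \to \{0,1,\ldots,N_J\}$, $j<l\le J$, there is a residue $s$ such that
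\begin{enumerate}
\item[(a)] $V + s + \{-1,0,1\}$ does not meet $S_j^{1-e}$;
\item[(b)] $\displaystyle \sum_{v \in V,\ v+s \in S_j^e} m_l(v) \ge \frac{\gamma_j}{2} \sum_{v \in V} m_l(v)$ for $j<l\le J$;
\item[(c)] if $j = J$, then $V+s \subset S_J^e$.
\end{enumerate}

Include each residue in each of the two sets with probability $\gamma_j$, all choices being independent. Fix $e$, $V$, $(m_l)$ and $s$. Since $1-\gamma \ge 4^{-\gamma}$ on $[0,1/2]$, it follows from (\ref{eq:rates}) that (a) has probability at least $2^{-6\gamma_j|V|} \ge 2^{-3\cdot 2^j/16}$.

A random variable with values in $[0,1]$ and mean $\gamma_j$ is at least $\gamma_j/2$ with probability at least $\gamma_j/2$. So each inequality in (b) has probability at least $\gamma_j/2$. These events are increasing in $S_j^e$. By Harris's inequality \cite{Harris}, under a product measure the probability of an intersection of increasing events is at least the product of their probabilities. Thus, if $j<J$, condition (b) has probability at least $(64Mj)^{-J} \ge 2^{-2^j/16}$, because $J = O(j)$ and $j_0$ is large. If $j=J$, condition (b) is empty and (c) has probability $2^{-|V|} \ge 2^{-2^j/16}$. Condition (a) is independent of (b) and (c). Hence all three hold with probability at least $2^{-2^j/4} = B_j^{-1/2}$.

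A greedy choice gives at least $B_j/(9N_j^2)$ residues $s$ for which the sets $V+s+\{-1,0,1\}$ are pairwise disjoint. The corresponding events are independent, so the probability that no $s$ works is at most
\begin{equation} \label{eq:fail}
\exp\big(-B_j^{1/2}/(9N_j^2)\big).
\end{equation}
The number of choices of $e$, $V$, $(m_l)$ is at most $2(B_j+1)^{N_j}(N_J+1)^{JN_j} \le \exp(5^j)$. Since $B_j^{1/2} = 2^{2^{j-2}}$, the product of this number and (\ref{eq:fail}) is less than $1$ for large $j_0$. The claim follows.

\step{3}{Definition of $\varphi$.}

Say that $t \in \R$ \emph{has mark $e$ at level $j$} if the index of its $j$-cell, reduced modulo $B_j$, lies in $S_j^e + \{0,1\}$. Let $A_e$ consist of the points which, for some $j \in [j_0,J]$, have mark $e$ at level $j$ and do not have mark $1-e$ at any of the levels $j_0, \ldots, j$. The sets $A_0$ and $A_1$ are disjoint unions of $J$-cells, and $A_0 \cap A_1 = \varnothing$. Put
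$$\tau' = \rho_J/2, \qquad \varphi(t) = \frac{1}{\tau'} \int_t^{t+\tau'} \mathbf{1}_{A_1}(u) \, du.$$

\step{4}{Finding the shift.}

Let $K$, $I$ and $e$ be given, and let $\theta_{j_0-1}$ be the left endpoint of $I$. In round $j$, for $j = j_0, \ldots, J$, we choose a multiple $\theta_j$ of $\rho_j$ and declare some $j$-cells \emph{captured}. A cell is \emph{free} if it meets $K$ and lies in no cell captured so far. We maintain the following condition, which is true for $j=j_0$:
\begin{equation} \label{eq:free}
\text{before round $j$ there are at most $p_jN_l$ free $l$-cells, for each $l \in [j,J]$.}
\end{equation}

In round $j$, let $V$ be the set of residues modulo $B_j$ of the indices of the free $j$-cells. Let $m_l(v)$ be the number of free $l$-cells inside the free $j$-cells with residue $v$. Take $s = s_j \in \{0,\ldots,B_j-1\}$ from Step 2, put $\theta_j = \theta_{j-1} + s_j\rho_j$, and capture the free $j$-cells whose residue $v$ satisfies $v+s_j \in S_j^e$. For $j<J$, condition (b) gives (\ref{eq:free}) for the next round. By (c), after round $J$ every point of $K$ lies in a captured cell.

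Let $t \in K$ and $\theta \in [\theta_J, \theta_J+\rho_J)$. Suppose that the cell of $t$ was captured in round $j$, and let $j_0 \le i \le j$. The $i$-cell of $t$ was free before round $i$; let $v$ be its residue. We have $\theta \in [\theta_i, \theta_i+\rho_i)$, and $\theta_{i-1}$ is a multiple of $B_i\rho_i$. Therefore the $i$-cell of $t+\theta$ has residue $v+s_i$ or $v+s_i+1$. By (a), the point $t+\theta$ does not have mark $1-e$ at level $i$. By the rule for capturing, it has mark $e$ at level $j$. Thus $t+\theta \in A_e$.

It follows that $\varphi(t+\theta) = e$ for all $t \in K$ and all $\theta$ in the dyadic interval $I' = [\theta_J, \theta_J+\tau'] \subset I$. This proves Lemma \ref{lem:switch}, and with it Theorem \ref{thm:main}.

\section{The obstruction on thicker sets}

The construction above rests on the divergence of $\sum 1/j$. For $\beta$-thin sets this series becomes $\sum j^{-\beta}$, and its convergence turns out to be an obstruction for every continuous activation function. Let $\omega_0$ be a modulus equal to $1/\log\log\log(1/\delta)$ for small $\delta$.

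\begin{theorem} \label{thm:lower}
For any $\beta>1$ and any continuous $\sigma \colon \R \to \R$ there is a $\beta$-thin compact set $K \subset [0,1]$ with the following two properties.
\begin{enumerate}
\item[(i)] For some $a>0$, no function $c_0 + c_1\sigma(wt-\theta)$ equals $t^4+t^2+at$ on $K$.
\item[(ii)] For some $f \in C^{\omega_0}(K)$, no network $(\ref{eq:net})$, with any $r$, equals $f$ on $K$.
\end{enumerate}
\end{theorem}

We take $K$ at random and show that averages of networks over $K$ stay close to averages over its neighbourhoods.

\step{1}{Construction of $K$.}

Put $n_0 = 1$ and $n_j = 2^{j+\lceil \beta\log_2 j\rceil}$ for $j \ge 1$. Then $n_{j-1}$ divides $n_j$, and
\begin{equation} \label{eq:eta}
\eta_m := \Big(\sum_{j \ge m} \frac{2^j}{n_j}\Big)^{1/2} = O\big(m^{(1-\beta)/2}\big).
\end{equation}
Consider the rooted tree whose $j$-th level $T_j$ has $n_j$ vertices, each vertex of $T_{j-1}$ having $n_j/n_{j-1}$ children. Give the root the $0$-cell $[0,1/2)$. Give each $v \in T_j$ a $j$-cell $I_v$, chosen uniformly and independently among the $B_j$ such cells in the cell of its parent. The set
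$$K = \bigcap_{j} \bigcup_{v \in T_j} \overline{I_v}$$
meets every $\overline{I_v}$. For $\rho_j \le \delta < \rho_{j-1}$ it is covered by $n_j$ intervals of length $\delta$, so it is $\beta$-thin.

Two vertices of $T_j$ receive equal or adjacent cells with probability at most $3/B_j$, and $\sum n_j^2/B_j < \infty$. Hence, almost surely,
\begin{equation} \label{eq:sep}
\text{for all large $j$ the cells $I_v$, $v \in T_j$, are at mutual distance at least $\rho_j$.}
\end{equation}

\step{2}{Two small families of functions.}

Put $\|h\|_* = \sup_I |\int_I h|$, where $I$ runs over the subintervals of $[0,1]$. Call a family of measurable functions $h \colon [0,1] \to [-1,1]$ \emph{small} if, for $0<\delta\le1/2$, it contains a $\delta$-net for $\|\cdot\|_*$ with $\delta^{-O(1)}$ elements.

Fix $R \in \N$ and consider the pairs $(w,\theta)$ with
\begin{equation} \label{eq:box}
1/R \le |w| \le R, \qquad |\theta| \le R.
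\end{equation}
If $H$ is bounded and measurable on $[-2R,2R]$, the identity
$$\int_x^y H(wt-\theta)\,dt = \frac1w \int_{wx-\theta}^{wy-\theta} H(u)\,du$$
shows that the map $(w,\theta) \mapsto H(w\,\cdot - \theta)$ is Lipschitz for $\|\cdot\|_*$. Its constant depends only on $R$ and $\sup|H|$.

Let $\mathcal{N}_R$ consist of the univariate networks (\ref{eq:net}) with $r \le R$, $|c_i| \le R$ and all $(w_i,\theta_i)$ as in (\ref{eq:box}), divided by a common bound for their absolute values on $[0,1]$. By the Lipschitz property, $\mathcal{N}_R$ is small. Every network is a multiple of a member of some $\mathcal{N}_R$, since neurons with zero weight can be absorbed in $c_0$.

Let $\mathcal{E}_R$ consist of the functions $\mathbf{1}_E(wt-\theta)$, where $(w,\theta)$ is as in (\ref{eq:box}) and
$$E = \{u \in [-2R,2R] : |\sigma(u) - q(u)| < \kappa\}$$
for some $\kappa>0$ and some polynomial $q$ of degree at most $4$. This family is also small, by the following argument of Dudley \cite{Dudley}. Suppose that $\ell \ge 2$ of the sets $E$ have pairwise symmetric differences of measure at least $\delta$. With positive probability, they have distinct traces on a sample of $k = \lceil 8R\delta^{-1}\log \ell\rceil$ independent uniform points of $[-2R,2R]$. A trace is determined by the signs of $2k$ affine functions of $(q,\kappa) \in \R^6$, so there are $O(k^6)$ traces. Hence $\ell = O(\delta^{-7})$. A maximal such collection is a $\delta$-net in measure, and combining it with a grid in $(w,\theta)$ proves smallness.

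\step{3}{An estimate for averages.}

Let $h_v$ denote the mean of $h$ over $I_v$, and let $v|m$ be the ancestor of $v$ in $T_m$. Given numbers $s_u \in [-1/2,1/2]$ attached to the vertices, put
$$\Psi_{m,j}(h) = \frac{1}{n_j} \sum_{v \in T_j} \log\big(1 + s_{v|m} h_v\big), \qquad j \ge m.$$

\begin{lemma} \label{lem:avg}
Let $\mathcal{H}$ be a small family. There is a constant $C$ such that for any fixed numbers $s_u$, almost surely, for all large $m$,
$$\Psi_{m,j}(h) \le \Psi_{m,m}(h) + C\eta_m^2 \quad \text{for all } j \ge m,\ h \in \mathcal{H}.$$
\end{lemma}

\begin{proof}
For each $j$ choose a $\rho_j^2$-net $\mathcal{H}_j \subset \mathcal{H}$ with at most $\exp(A2^j)$ elements, where $A$ is a constant. For $m<j$, denoting the parent of $v$ by $v'$, we have
$$\exp\big(n_j(\Psi_{m,j}(h) - \Psi_{m,j-1}(h))\big) = \prod_{v \in T_j} \frac{1+s_{v|m}h_v}{1+s_{v|m}h_{v'}}.$$
Given the cells of the earlier levels, the factors are independent and have mean $1$. By Markov's inequality, the probability that this product exceeds $\exp((A+1)2^j)$ for some $m<j$ and some $h \in \mathcal{H}_j$ is at most $j\exp(-2^j)$. Almost surely this happens for only finitely many $j$.

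Replacing $h \in \mathcal{H}$ by a nearest element of $\mathcal{H}_j$ changes $h_v$ and $h_{v'}$, and hence each logarithm, by at most $\rho_j$. So for all large $j$, all $m<j$ and all $h \in \mathcal{H}$,
$$\Psi_{m,j}(h) - \Psi_{m,j-1}(h) \le (A+1)\frac{2^j}{n_j} + 2\rho_j \le (A+3)\frac{2^j}{n_j}.$$
It remains to sum over $j$.
\end{proof}

\step{4}{Proof of} (i).

Put $f_a(t) = t^4+t^2+at$. Call $a>0$ exceptional if some function $c_0+c_1\sigma(wt-\theta)$ equals $f_a$ on a set of positive measure. In that case $c_1w \ne 0$, and $\sigma$ agrees on a set of positive measure with the polynomial $q_a(u) = (f_a((u+\theta)/w) - c_0)/c_1$. If $q_a = q_{a'}$, then $f_{a'}(t) = b_0 + b_1f_a(b_2t+b_3)$ for some constants. The coefficients of $t^4$, $t^3$ and $t^2$ give $b_3=0$, $b_2=\pm1$ and $b_1=1$, so $a'=a$. Thus the sets $\{\sigma = q_a\}$ have positive measure and finite pairwise intersections, and only countably many $a$ are exceptional. Fix a nonexceptional $a$.

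Almost surely, (\ref{eq:sep}) holds and the conclusion of Lemma \ref{lem:avg} holds for every $\mathcal{E}_R$ with $s_u \equiv 1/2$. Suppose that $\Phi(t) = c_0+c_1\sigma(wt-\theta)$ equals $f_a$ on $K$. By (\ref{eq:sep}), $K$ is infinite, so $c_1w \ne 0$. For $\kappa>0$ let $h^\kappa$ be the indicator of $\{t \in [0,1] : |\Phi(t)-f_a(t)|<\kappa\}$. All these functions lie in one family $\mathcal{E}_R$.

Take $m$ so large that the lemma applies and $C\eta_m^2 < 1/10$. Since $a$ is not exceptional, $\int h^\kappa \to 0$ as $\kappa \to 0$. Fix $\kappa$ with $\Psi_{m,m}(h^\kappa) < 1/10$. Then $\Psi_{m,j}(h^\kappa) < 1/5$ for all $j \ge m$. But $h^\kappa = 1$ on a neighbourhood of $K$ in $[0,1]$, so $\Psi_{m,j}(h^\kappa) = \log(3/2) > 1/5$ for large $j$. This contradiction shows that (i) holds almost surely.

\step{5}{Proof of} (ii).

Attach to the vertices independent uniform signs $\xi_u$, independent of the cells. For $u \in T_m$ put $s_u = \eta_m\xi_u$ if $m \ge 1$ and $\eta_m \le 1/2$, and $s_u=0$ otherwise. An infinite branch $b$ of the tree determines a point $x(b) \in K$. Using the uniform probability measure on the branches, define linear functionals on $C(K)$ by
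$$\Lambda_m(f) = \int \xi_{b|m} \, f(x(b)) \, db.$$

Fix $R$. For each $h \in \mathcal{N}_R$ the product $\exp(n_m\Psi_{m,m}(h)) = \prod_{u \in T_m}(1+s_uh_u)$ has mean $1$ with respect to the signs. Markov's inequality and the nets from the proof of Lemma \ref{lem:avg} show that, almost surely, for all large $m$ and all $h \in \mathcal{N}_R$,
$$\Psi_{m,m}(h) \le (A+1)2^m/n_m + \rho_m \le (A+2)\eta_m^2.$$
Applying the lemma conditionally on the signs, we get $\Psi_{m,j}(h) \le C'\eta_m^2$ for all large $m$ and all $j \ge m$. Now use the inequality $\log(1+x) \ge x-x^2$ for $|x| \le 1/2$ and let $j \to \infty$. Since $h$ is continuous, we obtain $\eta_m\Lambda_m(h) - \eta_m^2 \le C'\eta_m^2$. The same holds for $-h$. Thus, almost surely,
\begin{equation} \label{eq:bounded}
\sup_m |\Lambda_m(\Phi)|/\eta_m < \infty \quad \text{for every network } \Phi.
\end{equation}

By (\ref{eq:sep}), for large $m$ we can define a function $g_m$ on $K$ by $g_m = \omega_0(\rho_m)\xi_u$ on $K \cap \overline{I_u}$, $u \in T_m$, and these functions are bounded in $C^{\omega_0}(K)$. We have $\Lambda_m(g_m) = \omega_0(\rho_m) \sim 1/\log m$. In view of (\ref{eq:eta}), the norms of the functionals $\Lambda_m/\eta_m$ on $C^{\omega_0}(K)$ are unbounded. The Banach--Steinhaus theorem gives $f \in C^{\omega_0}(K)$ with $\sup_m|\Lambda_m(f)|/\eta_m = \infty$. By (\ref{eq:bounded}), no network equals $f$ on $K$. Theorem \ref{thm:lower} is proved.

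\begin{remark}
Logarithmic covering numbers and random constructions also occur in work on the Erd\H{o}s similarity problem; see Kolountzakis \cite{Kol} and Shmerkin and Yavicoli \cite{SY}. There the pattern is given, and one builds a large set containing no affine copy of it. In Theorem \ref{thm:lower} the coincidence sets are imposed by $\sigma$, and the pattern has to escape all of them.
\end{remark}

\section{The number of nodes for H\"older activation functions}

We now turn to finite sets of nodes, in any dimension. Points of $\R^d$ are in \emph{general position} if any $d+1$ or fewer of them are affinely independent. For $d=1$ this just means that they are distinct. Put
$$n^*(r,d,\alpha) = r+1+\frac{r(d+1)}{\alpha}.$$
For $\alpha=1$ this is the number of parameters in (\ref{eq:net}).

\begin{theorem} \label{thm:holder}
Let $0<\alpha<1$.
\begin{enumerate}
\item[(i)] If $\sigma$ is locally $\alpha$-H\"older and $n>n^*(r,d,\alpha)$, then for any $x_1,\ldots,x_n \in \R^d$ the vectors $(\Phi(x_1),\ldots,\Phi(x_n))$ given by networks with $r$ neurons form a null set in $\R^n$. The same holds if $\sigma$ has locally bounded variation and $n>n^*(r,d,1)$.
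\item[(ii)] For any $\lambda>0$ there is an $\alpha$-H\"older, sigmoidal, $\lambda$-strictly increasing $\sigma$ such that, for all $r$, $d$ and $n<n^*(r,d,\alpha)$, networks with $r$ neurons take arbitrary prescribed values at any $n$ points in general position in $\R^d$.
\end{enumerate}
\end{theorem}

In particular, one neuron on the line with a smooth or monotone activation function cannot interpolate all data at five points. For $n \ge 5$ points, the supremum of the H\"older exponents for which it can is $2/(n-2)$. Hence the function in Theorem \ref{thm:main} can be neither monotone nor locally H\"older of any fixed exponent.

\step{1}{Proof of} (i).

It is enough to consider parameters in a bounded set. If $\sigma$ is $\alpha$-H\"older, a grid of mesh $\delta^{1/\alpha}$ in $(w,\theta)$ shows that the vectors $(\sigma(w\cdot x_k-\theta))_{k \le n}$ are covered by $O(\delta^{-(d+1)/\alpha})$ balls of radius $O(\delta)$.

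If $\sigma$ has bounded variation on the relevant interval, there are $O(1/\delta)$ points $u$ which cut this interval into open pieces where $\sigma$ oscillates by at most $\delta$. The $O(1/\delta)$ hyperplanes $w\cdot x_k-\theta = u$ divide $\R^{d+1}$ into $O(\delta^{-(d+1)})$ faces of all dimensions. This gives the same covering bound with $\alpha=1$.

Adding a $\delta$-grid for $c_0,\ldots,c_r$, we cover the attainable vectors by $O(\delta^{-n^*})$ balls of radius $O(\delta)$. Their total volume tends to zero when $n>n^*$.

\step{2}{Approximate interpolation at one scale.}

For (ii), fix $r$ and $d$, and put $D=d+1$. Let $m$ be the largest integer less than $rD/\alpha$, so that $m \ge D$. By adding nodes we may assume that $n=m+r+1$. Fix $\kappa$ with $\alpha/r<\kappa<D/m$, and put $\zeta = 1/(12m)$. Write $\hat x = (x,-1)$ and $p=(w,\theta)$, so that $w\cdot x-\theta = p\cdot\hat x$. Let $\Omega$ be a compact set of $m$-tuples $X=(x_1,\ldots,x_m)$ in general position.

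\begin{lemma} \label{lem:scale}
For every large integer $B$ there are Lipschitz functions $\phi_1,\ldots,\phi_m \colon \R \to [-1,1]$ with the following property. For all $X \in \Omega$, $u \in \R^m$ and $y \in [-1,1]^m$ there is $p \in [0,B]^D$ such that, for each $k$, the function $\phi_k$ is constant on the closed $\zeta$-neighbourhood of $u_k+p\cdot\hat x_k$, with a value within $B^{-\kappa}$ of $y_k$.
\end{lemma}

\begin{proof}
Put $Q=\lceil B^\kappa\rceil$, and let $Y$ be the set of midpoints of the $Q$ equal parts of $[-1,1]$. It suffices to attain every $y \in Y^m$ exactly. Take an integer $P=O(B)$ greater than $2|p\cdot\hat x_k|+2$ for all $p \in [0,B]^D$, $X \in \Omega$ and $k$. Choose independent uniform values $\chi_k(l) \in Y$ for $k \le m$ and $l \in \Z/P\Z$. Let $\phi_k$ equal $\chi_k(l)$ on $[l+\zeta,l+1-\zeta]$, $l \in \Z$, and be linear in between.

Fix $X$, $u$ and $y \in Y^m$. Call $p \in [0,B]^D$ good if every $u_k+p\cdot\hat x_k$ is at distance at least $3\zeta$ from $\Z$. Integration in the last coordinate of $p$ shows that the good points have measure at least $(1-6m\zeta)B^D = B^D/2$. Let $H$ be the set of tuples $(\lfloor u_k+p\cdot\hat x_k\rfloor)_{k \le m}$ with $p$ good. By the choice of $P$, distinct values of one coordinate are distinct modulo $P$. By general position and compactness, any $D$ coordinates determine $p$ up to $O(1)$. Hence $|H| \ge cB^D$, and $O(B^{\max(D-s,0)})$ tuples have $s$ prescribed coordinates.

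Let $Z$ count the tuples $(l_k) \in H$ with $\chi_k(l_k)=y_k$ for all $k$. Each of these events is an intersection of $m$ members of one family of independent events. In this setting Janson's inequality \cite[Theorem 2.14]{JLR} states that
$$\Pr(Z=0) \le \exp\big(-\mu^2/(2\Delta)\big).$$
Here $\mu = \mathbb{E}Z = |H|Q^{-m}$, and $\Delta$ is the sum, over the ordered pairs of tuples sharing a coordinate (equal tuples included), of the probability that both are counted. We have
$$\Delta \le C|H|\sum_{s=1}^m B^{\max(D-s,0)}Q^{s-2m},$$
and therefore
$$\mu^2/\Delta \ge c\min_{1\le s\le m} B^{\min(s,D)-\kappa s} \ge cB^{\min(1-\kappa,\,D-\kappa m)}.$$
The last exponent is positive.

By periodicity we may assume that $u \in [0,P]^m$. The set $\Omega\times[0,P]^m$ contains a net of $B^{O(1)}$ points such that passing to a nearest net point changes each $u_k+p\cdot\hat x_k$ by at most $\zeta$. For large $B$, a union bound gives a choice of the $\chi_k$ with $Z>0$ for all net points and all $y \in Y^m$. The good point $p$ found for the nearest net point works for $(X,u)$: the perturbed arguments stay in the same unit intervals, at distance at least $2\zeta$ from their ends.
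\end{proof}

\step{3}{Exact interpolation at $m$ nodes.}

We sum over scales, as in Schoenberg's space-filling curve \cite{Schoenberg}. Put
$$b = 1+\frac{B}{\zeta}\max_{X \in \Omega,\,k}\|\hat x_k\|_1, \qquad a = b^{-\alpha/r}.$$
Since $\kappa>\alpha/r$, we can fix $B$ so large that Lemma \ref{lem:scale} applies and $2B^{-\kappa} \le a$. Define
$$\psi_{ik}(t) = \sum_{j \ge 0} a^{rj+i-1}\phi_k(b^jt), \qquad 1 \le i \le r,\quad 1 \le k \le m.$$
These functions are $\alpha$-H\"older, because $\sum_j b^{-\alpha j}\min(1,b^j\delta) = O(\delta^\alpha)$.

We claim that for all $X \in \Omega$, $c_i \in [1,2]$, $z \in [-1,1]^m$ and $p_i^0 \in \R^D$ there are $p_i \in p_i^0+[0,2B]^D$ with
\begin{equation} \label{eq:exact}
\sum_{i=1}^r c_i\psi_{ik}(p_i\cdot\hat x_k) = z_k, \qquad k=1,\ldots,m.
\end{equation}
We take $p_i = p_i^0+\sum_{j\ge0}b^{-j}p_{ij}$, and choose the vectors $p_{ij} \in [0,B]^D$ in the order of increasing $\nu = rj+i-1$. Suppose that the terms of (\ref{eq:exact}) with indices less than $\nu$ are already determined and leave a residual $z'$ with $\|z'\|_\infty \le a^\nu$. This is true for $\nu=0$. Let $p_{ij}$ be given by Lemma \ref{lem:scale} for
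$$y = \frac{z'}{c_ia^\nu}, \qquad u_k = b^j\Big(p_i^0+\sum_{l<j}b^{-l}p_{il}\Big)\cdot\hat x_k.$$
All later choices change $b^jp_i\cdot\hat x_k$ by at most $B\|\hat x_k\|_1/(b-1) \le \zeta$, so they do not affect the term with index $\nu$. The new residual has norm at most $2a^\nu B^{-\kappa} \le a^{\nu+1}$. Letting $\nu\to\infty$ gives (\ref{eq:exact}).

\step{4}{The remaining $r+1$ nodes and the definition of $\sigma$.}

Constant data are attained by $c_0$ alone. Fix nodes $x_1^0,\ldots,x_n^0$ in general position and a nonconstant vector $y^0 \in \R^n$, numbered so that $y^0_{n-1} \ne y^0_n$. Choose numbers $A_{ik}$ such that
$$y^0_k = \frac32\sum_{i=1}^r A_{ik}, \qquad k=1,\ldots,n,$$
and such that the $r$ vectors $(A_{ik})_{k>m}$ together with $(1,\ldots,1)$ form a basis of $\R^{r+1}$. This is possible because $(y_k^0)_{k>m}$ is not constant. For $y$ near $y^0$ the equations
$$y_k = c_0+\sum_{i=1}^r c_iA_{ik}, \qquad k>m,$$
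have a solution near $(0,3/2,\ldots,3/2)$. Thus $c_1,\ldots,c_r \in [1,2]$, and the numbers $z_k = y_k-c_0-\sum_i c_iA_{ik}$, $k \le m$, lie in $[-1,1]$.

Apply Step 3 to a compact neighbourhood $\Omega$ of $(x_1^0,\ldots,x_m^0)$, and put $\psi_{ik}=0$ for $k>m$. Choose $p_1^0,\ldots,p_r^0$ so that the $rn$ numbers $p_i^0\cdot\hat x_k^0$ are distinct, and multiply these vectors by a large common factor. Then, for $x_k$ sufficiently near $x_k^0$ and $p_i \in p_i^0+[0,2B]^D$, the numbers $p_i\cdot\hat x_k$ lie in pairwise disjoint compact intervals $J_{ik}$. Let $G$ equal $A_{ik}+\psi_{ik}$ on $J_{ik}$ and be linear between these intervals. This function is $\alpha$-H\"older. By (\ref{eq:exact}), the system
$$c_0+\sum_{i=1}^r c_iG(p_i\cdot\hat x_k) = y_k, \qquad k=1,\ldots,n,$$
is solvable for all nodes and data in a neighbourhood of $(x_1^0,\ldots,x_n^0,y^0)$.

For each $r$ and $d$, countably many such neighbourhoods cover all nodes in general position and all nonconstant data. Applying Lemma \ref{lem:glue} to all the corresponding functions $G$ gives the required $\sigma$. Theorem \ref{thm:holder} is proved.

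\begin{remark}
We have not settled the case $n=n^*(r,d,\alpha)$, which can occur only for rational $\alpha$. Nor do we know whether the function in Theorem \ref{thm:lower}(ii) can be taken Lipschitz, so for $r \ge 2$ and Lipschitz data the threshold might be larger. Finally, our activation functions are obtained by probabilistic arguments, and we make no claim that they or the thresholds can be computed efficiently.
\end{remark}

\end{document}
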